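\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Rea}{\operatorname{Re}}
\newcommand{\Ima}{\operatorname{Im}}
\newcommand{\sinc}{\operatorname{sinc}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}

\title{Worst-case efficiency of trigonometric-moment tests\\ of independence for circular data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Independence of two angles can be tested with the trigonometric moments of the data or with those of their ranks. We determine how much the first choice can lose when the marginal densities are unfavourable. We consider local Wehrly--Johnson alternatives, and tests that use sine and cosine moments at a finite set of frequencies containing $(1,-1)$. Averaged over the phase of the alternative, the Pitman efficiency relative to the rank test has infimum $\psi(R_1)\psi(R_2)$ over marginals with mean resultant lengths $R_1$ and $R_2$, where $\psi(R)=4\cos^2(\pi R/2)/\{\pi^2(1-R^2)\}$. Adding frequencies does not raise this value. Without the averaging the worst case is zero, but if the first two trigonometric moments of both marginals vanish, it is $\{27/(4\pi^2)\}^2$ at every phase. The main tool is an inequality for the Fourier coefficients of circle homeomorphisms that is sharp for every value of the mean and strengthens a theorem of Weitsman.
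\end{abstract}

\section{Introduction}

This paper asks what the tests of Garc\'ia-Portugu\'es, Lafaye de Micheaux, Meintanis and Verdebout (2021) can guarantee when nothing is known about the shape of the marginals. Those tests check the independence of two angles $\vartheta^{(1)},\vartheta^{(2)}\in\mathbb T:=[-\pi,\pi)$ by comparing joint trigonometric moments with products of marginal ones. The simplest of them, the cosine test, is locally optimal in the bivariate cosine von Mises model.

Two of the four models simulated by these authors are of another kind. The bivariate wrapped Cauchy (Kato and Pewsey, 2015) and the bivariate von Mises of Shieh and Johnson (2005) belong to the family of Wehrly and Johnson (1980), in which dependence acts through the marginal distribution functions. The natural competitor there replaces each angle by its rank, as in Mardia (1975). The moment tests do well in those simulations, but the marginals used are mild. The later comparisons of circular independence tests that we know of also rely on simulation (Fern\'andez-Dur\'an and Gregorio-Dom\'inguez, 2023; Cupari\'c et al., 2024).

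For linear data, such comparisons are settled by efficiency bounds in the tradition of Hodges and Lehmann (1956). For tests of independence, see Hallin and Paindaveine (2008), Deb et al.\ (2021) and Shi et al.\ (2021), who work with linear mixing alternatives. On the line, heavy tails drive the efficiency of Pearson's test against copula alternatives to zero, whatever the means and variances. The circle has no tails, so a positive bound is conceivable. We are not aware of an earlier one.

The problem turns out to concern harmonic mappings. The quantile function of an angle is a monotone map of the circle, and the efficiency is governed by its Fourier coefficients $c_{-1},c_0,c_1$. Completing work begun by Heinz (1952), Hall (1982/83) proved the sharp bound $|c_1|^2+|c_{-1}|^2\ge27/(4\pi^2)$ when $c_0=0$. For general $c_0$, Weitsman (1998) proved $|c_0|+|c_1|\ge2/\pi$, which says nothing once $|c_0|\ge 2/\pi$. The estimates for harmonic quasiconformal maps of Kne\v zevi\'c and Mateljevi\'c (2007) and Chen and Fang (2010) give $|c_1|\ge(1-|c_0|^2)/2$ in the limit of unbounded distortion. Kovalev and Yang (2018) and Bo\v zin and Melentijevi\'c (2026) review the area and obtain related results.

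We first find the exact lower bound on $|c_1|$ for each value of $|c_0|$, in a stronger form that also involves $c_{-1}$. From it we obtain the exact worst-case phase-averaged efficiency for given mean resultant lengths. It is the same for every finite set of frequencies containing $(1,-1)$. For the cosine test with a common marginal and zero phase, we determine the worst case up to a factor $16/9$. Finally, we show that prescribing two trigonometric moments of each marginal gives a positive bound at every phase, which we compute exactly when these moments vanish. All proofs are in Appendix~\ref{sec:proofs}.

\section{Local efficiency of trigonometric tests}

\subsection{Tests and alternatives}

Let $\vartheta^{(j)}$ have density $f_j$ and distribution function $F_j$ on $\mathbb T$, $j=1,2$. Put
\[
X_j:=e^{\ii\vartheta^{(j)}},\qquad U_j:=e^{2\pi\ii F_j(\vartheta^{(j)})},\qquad \varphi_j(r):=\E X_j^r .
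\]
The mean resultant length is $R_j:=|\varphi_j(1)|<1$, and $U_j$ is the uniform score. Expectations and the $L^2$ norm $\|\cdot\|$ are taken under independence.

Throughout, $\cR$ is a finite set of integer pairs $r=(r_1,r_2)$ with $r_1\ge1$ and $r_2\ne0$ that contains $(1,-1)$. For an independent and identically distributed sample of size $n$, let $D_n(r):=\hat\varphi(r_1,r_2)-\hat\varphi_1(r_1)\hat\varphi_2(r_2)$, where hats denote empirical characteristic functions. Its influence function under independence is
\[
W_r:=\{X_1^{r_1}-\varphi_1(r_1)\}\{X_2^{r_2}-\varphi_2(r_2)\}.
\]
The \emph{moment test} is the Wald test based on the real and imaginary parts of $D_n(r)$, $r\in\cR$, studentized by the empirical covariance matrix of the estimated influence functions. This is the multiple-order test of Garc\'ia-Portugu\'es et al.\ (2021) with the same frequencies for sines and cosines. It is rotation invariant, so the sample need not be centred. The \emph{rank test} is the same test applied to the angles $2\pi\times\text{rank}/n$.

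We compare them under the Wehrly--Johnson densities
\begin{equation}\label{eq:WJ}
f_1(x)f_2(y)\,\frac{\exp\big\{\kappa\cos\big(2\pi F_1(x)-2\pi F_2(y)-\gamma\big)\big\}}{I_0(\kappa)},\qquad \kappa=k/\sqrt n,
\end{equation}
where $k\neq0$ is fixed and $\gamma$ is the \emph{phase}. The score at $\kappa=0$ is $S_\gamma:=\Rea(e^{-\ii\gamma}U_1\bar U_2)$, and $\|S_\gamma\|^2=1/2$. A wrapped Cauchy link has a proportional score and leads to the same efficiencies. Reflecting one angle covers negative dependence, with $(1,1)$ in place of $(1,-1)$.

Let $\cV$ be the real span of $\Rea W_r$ and $\Ima W_r$, $r\in\cR$, and let $\Pi$ be the orthogonal projection onto $\cV$.

\begin{proposition}\label{prop:are}
Under \eqref{eq:WJ}, both test statistics are asymptotically noncentral chi-square with $2|\cR|$ degrees of freedom. The noncentrality is $k^2\|\Pi S_\gamma\|^2$ for the moment test and $k^2/2$ for the rank test. The Pitman efficiency of the former relative to the latter is therefore
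\[
e(\gamma):=2\|\Pi S_\gamma\|^2\in[0,1].
\]
\end{proposition}

Changing the origin from which $F_1$ or $F_2$ is accumulated shifts $\gamma$. A summary that does not depend on the origins is the average $\bar e:=(2\pi)^{-1}\int_0^{2\pi}e(\gamma)\,d\gamma$. The function $e$ is a constant plus a sinusoid in $2\gamma$. Hence $\bar e$ is also the midpoint of the best and worst efficiencies, and $e(\gamma)\ge\bar e$ for at least half of the phases.

\subsection{An angle and its uniform score}

Call $\omega:\mathbb R\to\mathbb R$ a \emph{monotone lift} if it is nondecreasing and $\omega(t+2\pi)=\omega(t)+2\pi$. Define
\[
c_l:=\frac1{2\pi}\int_0^{2\pi}e^{\ii\omega(t)}e^{-\ii lt}\,dt .
\]
The quantile function $t\mapsto F_j^{-1}(t/2\pi)$ extends to a monotone lift, whose coefficients are
\[
c_0^{(j)}=\varphi_j(1),\qquad c_1^{(j)}=\E[X_j\bar U_j],\qquad c_{-1}^{(j)}=\E[X_jU_j].
\]
The next result says how weakly an angle can be correlated with its own uniform score. Write
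\[
g(R):=\frac2\pi\cos\frac{\pi R}{2},\qquad \psi(R):=\frac{g(R)^2}{1-R^2}.
\]

\begin{proposition}\label{prop:key}
Every monotone lift satisfies $|c_{-1}|\le|c_1|$ and
\begin{equation}\label{eq:key}
2|c_1|^2+|c_{-1}|^2\ \ge\ 3\,g(|c_0|)^2 .
\end{equation}
Consequently,
\begin{equation}\label{eq:cor}
|c_1|\ge\frac2\pi\cos\frac{\pi|c_0|}{2}\qquad\text{and}\qquad |c_1|^2+|c_{-1}|^2\ge\frac32\,g(|c_0|)^2 .
\end{equation}
If $e^{\ii\omega}$ takes only two antipodal values, then equality holds in \eqref{eq:key} and in the first inequality of \eqref{eq:cor}. These two inequalities are thus sharp for every value of $|c_0|$.
\end{proposition}

For $0<R<1$ we have $g(R)>(2/\pi)(1-R)>2/\pi-R$ and $g(R)>(1-R^2)/2$. So \eqref{eq:cor} improves both earlier bounds on $|c_1|$. Its second inequality is weaker than Hall's at $c_0=0$, but it is within a factor $3/4$ of the optimum for every $c_0$.

The proof uses the reverse form of the Ahlfors--Schwarz lemma, a method due to Yau (1978). It was applied to harmonic diffeomorphisms by Wan (1992), Kne\v zevi\'c and Mateljevi\'c (2007), and Chen and Fang (2010). We make two changes. We replace the hyperbolic density on the target by $1/g(|w|)$, which is the density that appears in the upper gradient bound of Chen (2013) for real harmonic functions. We also build the dilatation into the comparison metric.

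\section{Worst-case efficiencies}

\subsection{Given mean resultant lengths}

Let $\mathcal F(R)$ be the set of all densities on $\mathbb T$ with mean resultant length $R$. The following is our main result.

\begin{proposition}\label{prop:main}
Let $R_1,R_2\in[0,1)$, and let $f_j$ range over $\mathcal F(R_j)$. For every $\cR$:
\begin{enumerate}
\item[(i)] $\displaystyle\inf_{f_1,f_2}\bar e=\psi(R_1)\,\psi(R_2)$;
\item[(ii)] if $f_2$ is fixed to be uniform, then $\displaystyle\inf_{f_1}e(\gamma)=\psi(R_1)$ for every $\gamma$;
\item[(iii)] $\displaystyle\inf_{f_1,f_2}\min_\gamma e(\gamma)=0$.
\end{enumerate}
\end{proposition}

The bound in (i) depends only on the two mean resultant lengths, which are routinely estimated. It does not depend on $\cR$. For each fixed pair of marginals, enlarging $\cR$ can only increase $\bar e$, yet no finite set improves on the worst case of the single frequency $(1,-1)$. The least favourable marginals consist of two tight antipodal clusters on a faint uniform background. Trigonometric moments of bounded order then record only the cluster to which an observation belongs, while ranks also record its position inside the cluster.

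\subsection{The cosine test and cosine alternatives}

The cosine test uses $\Rea D_n(1,-1)$ alone and has one degree of freedom. Suppose that the two angles have a common marginal, as for two readings of the same direction, and that $\gamma=0$. Let $e_c$ be the Pitman efficiency under \eqref{eq:WJ} of the cosine test relative to its rank version. We use a common origin and no centring. When $R>0$, centring has no asymptotic effect (Garc\'ia-Portugu\'es et al., 2021, Proposition~3).

\begin{proposition}\label{prop:cos}
Let $f_1=f_2\in\mathcal F(R)$ and $\gamma=0$. Then
\[
e_c=\frac{(|c_1|^2+|c_{-1}|^2)^2}{(1-R^2)^2+|\varphi_1(2)-\varphi_1(1)^2|^2}
\qquad\text{and}\qquad
\frac98\,\psi(R)^2\le\inf_{\mathcal F(R)}e_c\le2\,\psi(R)^2 .
\]
\end{proposition}

The roles of moments and ranks can be exchanged. Consider densities proportional to
\begin{equation}\label{eq:cosmodel}
f_1(x)f_2(y)\exp\{\kappa\cos(x-y-\gamma)\},\qquad\kappa=k/\sqrt n .
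\end{equation}
Centred von Mises $f_j$ and $\gamma=0$ give the model in which the cosine test was shown to be optimal. Here the ranks lose information, and the same constants bound the loss.

\begin{proposition}\label{prop:rev}
Let $\cR=\{(1,-1)\}$, and let $e^*(\gamma)$ be the Pitman efficiency of the rank test relative to the moment test under \eqref{eq:cosmodel}. Then $e^*$ and $e$ have the same maximum and the same minimum. In particular,
\[
\inf_{f_j\in\mathcal F(R_j)}\tfrac12\big(\max_\gamma e^*+\min_\gamma e^*\big)=\psi(R_1)\psi(R_2).
\]
If $f_1=f_2$ and $\gamma=0$, the rank version of the cosine test has efficiency $e_c$ relative to the cosine test under \eqref{eq:cosmodel}.
\end{proposition}

\subsection{Bounds that hold at every phase}

By Proposition~\ref{prop:main}(iii), first moments cannot rule out a phase at which the moment test is almost blind. Second moments can. The relevant quantity is $J:=|c_1|^2-|c_{-1}|^2$, the Jacobian at the origin of the harmonic extension of $e^{\ii\omega}$. Write $\sinc x:=\sin(x)/x$.

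\begin{proposition}\label{prop:jac}
Let $m\ge3$. If an angle has a density whose trigonometric moments of orders $1,\dots,m-1$ vanish, then $J\ge\sinc^2(\pi/m)$. The constant is best possible.
\end{proposition}

For $m=3$ the constant is $27/(4\pi^2)$. Thus one more vanishing moment allows the plus sign in Hall's inequality to be replaced by a minus sign. The extra condition cannot be dropped, since two equal antipodal masses give $c_0=0$ and $J=0$.

\begin{proposition}\label{prop:phase}
The following hold for every $\cR$.
\begin{enumerate}
\item[(i)] Let $f_j$ range over the densities that share their first two trigonometric moments with a given density $f_j^0$, $j=1,2$. Then $\inf_{f_1,f_2}\min_\gamma e(\gamma)>0$.
\item[(ii)] Let $f_j$ range over the densities whose trigonometric moments of orders $1,\dots,m_j-1$ vanish, where $m_j\ge3$. Then, for every $\gamma$,
\[
\inf_{f_1,f_2}e(\gamma)=\sinc^2(\pi/m_1)\,\sinc^2(\pi/m_2).
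\]
For $m_1=m_2=3$ this is $\{27/(4\pi^2)\}^2\approx0.468$.
\end{enumerate}
\end{proposition}

\section{Numerical illustration}

Table~\ref{tab} lists the factor that each marginal contributes to the efficiency. A wrapped Cauchy variable $X$ is a M\"obius image of its uniform score, so that $|c_1|=1-R^2$, $c_{-1}=0$ and $\E(X-c_0)^2=0$. For two such marginals and $\cR=\{(1,-1)\}$, formula \eqref{eq:SW} below gives $e(\gamma)=(1-R_1^2)(1-R_2^2)$ at every phase. The wrapped Cauchy scenario of Garc\'ia-Portugu\'es et al.\ (2021) has $R_1=R_2=0.1$ and hence efficiency $0.98$. The worst case with the same mean resultant lengths is $\bar e\approx0.16$.

\begin{table}[h]
\centering
\begin{tabular}{lccccc}
\toprule
$R$ & 0 & 0.2 & 0.4 & 0.6 & 0.8\\
\midrule
Wrapped Cauchy, $1-R^2$ & 1.000 & 0.960 & 0.840 & 0.640 & 0.360\\
Exact worst case, $\psi(R)$ & 0.405 & 0.382 & 0.316 & 0.219 & 0.108\\
Bound implied by earlier inequalities & 0.405 & 0.240 & 0.210 & 0.160 & 0.090\\
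\bottomrule
\end{tabular}
\caption{\small Values of $|c_1|^2/(1-R^2)$. The last row uses $|c_1|\ge\max\{2/\pi-R,(1-R^2)/2\}$.}\label{tab}
\end{table}

We have not determined the exact constant in Proposition~\ref{prop:cos}, nor the worst case among unimodal marginals.

\appendix
\section{Proofs}\label{sec:proofs}

We write $W:=W_{(1,-1)}$, $V_j:=1-R_j^2$ and $s_j:=\E\{X_j-\varphi_j(1)\}^2$. Then $|s_j|\le V_j$, $\E|W|^2=V_1V_2$ and $\E W^2=s_1\bar s_2$.

\begin{proof}[Proof of Proposition~\ref{prop:are}]
Under independence, the log-likelihood ratio of \eqref{eq:WJ} is $kn^{-1/2}\sum_iS_{\gamma,i}-k^2/4+o(1)$. Moreover,
\[
D_n(r)=\frac1n\sum_{i=1}^nW_{r,i}-\{\hat\varphi_1(r_1)-\varphi_1(r_1)\}\{\hat\varphi_2(r_2)-\varphi_2(r_2)\},
\]
and the last term is $O_{\rm P}(1/n)$. A nontrivial linear combination of the $\Rea W_r$ and $\Ima W_r$ is a nonzero trigonometric polynomial, so it vanishes only on a null set. Their covariance matrix is therefore invertible, and it is estimated consistently. Le Cam's third lemma gives the noncentrality $k^2\|\Pi S_\gamma\|^2$.

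For the rank test we use H\'ajek's representation (van der Vaart, 1998, Chapter~13). Let $A$ and $B$ be Lipschitz functions on $[0,1]$ with zero integrals, and let $Q_i^{(j)}$ be the ranks. Under independence,
\[
n^{-1/2}\sum_iA(Q_i^{(1)}/n)B(Q_i^{(2)}/n)=n^{-1/2}\sum_iA\{F_1(\vartheta_i^{(1)})\}B\{F_2(\vartheta_i^{(2)})\}+o_{\rm P}(1).
\]
The previous argument thus applies with $U_1^{r_1}U_2^{r_2}$ in place of $W_r$. The real and imaginary parts of these functions span a space containing $S_\gamma$, so the noncentrality is $k^2\|S_\gamma\|^2=k^2/2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:key}]
Convolving $\omega(t)-t$ with a Poisson kernel produces real-analytic monotone lifts with positive derivative that converge to $\omega$ in $L^1$. The coefficients $c_l$ converge too. We may therefore assume that $\omega$ is real-analytic and $\omega'>0$.

Let $\Phi$ be the harmonic extension of $e^{\ii t}\mapsto e^{\ii\omega(t)}$ to the unit disc $\mathbb D$. It is harmonic in a neighbourhood of $\overline{\mathbb D}$, and
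\[
\Phi(0)=c_0,\qquad\Phi_z(0)=c_1,\qquad\Phi_{\bar z}(0)=c_{-1}.
\]
By the Rad\'o--Kneser--Choquet theorem (Duren, 2004, Chapter~3), $\Phi$ is a diffeomorphism of $\mathbb D$ onto itself with positive Jacobian $|\Phi_z|^2-|\Phi_{\bar z}|^2$. In particular, $|c_{-1}|<|c_1|$.

At a boundary point $\zeta=e^{\ii t}$ the Jacobian equals $\omega'(t)$ times the outer normal derivative of $\Rea\{\overline{\Phi(\zeta)}\Phi(z)\}$. This nonconstant harmonic function is maximal at $\zeta$, so the derivative is positive by Hopf's lemma. Hence, for all $\varrho>1$ close enough to $1$, the holomorphic function $\Phi_z$ has no zeros in $|z|<\varrho$, and the dilatation $q:=\overline{\Phi_{\bar z}}/\Phi_z$ is holomorphic there with $|q|<1$. Put
\[
\lambda(z):=\frac{\varrho}{\varrho^2-|z|^2},\qquad u:=|q|^2 .
\]
Then $\Delta\log\lambda=4\lambda^2$, and the Schwarz--Pick lemma gives $|q'|\le(1-u)\lambda$.

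On $\mathbb D$ define $\sigma>0$ by
\[
\sigma^2:=\frac{2|\Phi_z|^2+|\Phi_{\bar z}|^2}{3g(|\Phi|)^2}=\frac{(2+u)|\Phi_z|^2}{3g(|\Phi|)^2}.
\]
Up to a constant, $\log\sigma=\log|\Phi_z|+\frac12\log(2+u)+K\circ\Phi$, where $K(w):=-\log g(|w|)$ is smooth on $\mathbb D$. The first term is harmonic. For the second,
\[
\Delta\,\tfrac12\log(2+u)=\frac{4|q'|^2}{(2+u)^2}\le\frac{4(1-u)^2}{(2+u)^2}\,\lambda^2 .
\]
For the third, the radial profile $\chi:=-\log g$ satisfies $\chi'(0)=0$ and $\chi''=1/g^2$. Since $\chi''$ increases, $\chi'(R)/R\le\chi''(R)$. Both eigenvalues of the Hessian of $K$ at $w$ are thus at most $1/g(|w|)^2$. As $\Phi$ is harmonic,
\[
\Delta(K\circ\Phi)\le\frac{|\Phi_x|^2+|\Phi_y|^2}{g(|\Phi|)^2}=\frac{2(1+u)|\Phi_z|^2}{g(|\Phi|)^2}=\frac{6(1+u)}{2+u}\,\sigma^2 .
\]
The two coefficients add up to at most four:
\[
\frac{4(1-u)^2}{(2+u)^2}+\frac{6(1+u)}{2+u}=4-\frac{6u(1-u)}{(2+u)^2}\le4 .
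\]
Consequently $\Delta\log(\sigma/\lambda)<0$ at every point where $\sigma<\lambda$.

As $|z|\to1$, $g(|\Phi|)$ tends to zero, $|\Phi_z|$ stays bounded away from zero, and $\lambda$ stays bounded. So $\log(\sigma/\lambda)$ tends to $+\infty$ and attains its minimum in $\mathbb D$. Its Laplacian is nonnegative there, which forces the minimum to be nonnegative. Hence $\sigma(0)\ge1/\varrho$, and letting $\varrho\downarrow1$ proves \eqref{eq:key}.

The left side of \eqref{eq:key} is at most $3|c_1|^2$ and at most $2(|c_1|^2+|c_{-1}|^2)$, which gives \eqref{eq:cor}. Finally, suppose that $e^{\ii\omega}$ takes two antipodal values on arcs of lengths $2\pi p$ and $2\pi(1-p)$. Then $|c_0|=|1-2p|$ and $|c_{\pm1}|=(2/\pi)\sin\pi p=g(|c_0|)$.
\end{proof}

The next two lemmas bound the efficiency from below and from above.

\begin{lemma}\label{lem:low}
For every $\cR$ and all densities $f_1,f_2$,
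\[
\bar e\ge\frac{\big|c_1^{(1)}c_1^{(2)}\big|^2}{V_1V_2},\qquad
e(\gamma)\ge\frac{\big(|c_1^{(1)}c_1^{(2)}|-|c_{-1}^{(1)}c_{-1}^{(2)}|\big)^2}{V_1V_2+|s_1s_2|}\ge\frac{J_1J_2}{V_1V_2+|s_1s_2|},
\]
where $J_j:=|c_1^{(j)}|^2-|c_{-1}^{(j)}|^2$.
\end{lemma}

\begin{proof}
Extend $\Pi$ complex-linearly and put $Z:=\Pi(U_1\bar U_2)$. Then
\[
e(\gamma)=2\,\E\{\Rea(e^{-\ii\gamma}Z)\}^2=\E|Z|^2+\Rea(e^{-2\ii\gamma}\E Z^2),
\]
so $\bar e=\E|Z|^2$. Since $W$ lies in the complexification of $\cV$, we have $|\E[Z\bar W]|=|\E[U_1\bar U_2\bar W]|=|c_1^{(1)}c_1^{(2)}|$. The Cauchy--Schwarz inequality gives the first bound.

By independence,
\begin{equation}\label{eq:SW}
2\,\E[S_\gamma W]=e^{\ii\gamma}c_1^{(1)}\overline{c_1^{(2)}}+e^{-\ii\gamma}c_{-1}^{(1)}\overline{c_{-1}^{(2)}} .
\end{equation}
Choose $|\zeta|=1$ with $\E[S_\gamma\Rea(\zeta W)]=|\E[S_\gamma W]|$. We have $\|\Rea(\zeta W)\|^2\le(V_1V_2+|s_1s_2|)/2$, so projecting $S_\gamma$ onto $\Rea(\zeta W)$ gives the second bound. The last one follows from $(xy-zw)^2\ge(x^2-z^2)(y^2-w^2)$.
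\end{proof}

Let $\nu$ be a law with finitely many atoms in $(-\pi,\pi)$, of masses $p_1,\dots,p_m$ in increasing order of position, and put $P_l:=p_1+\dots+p_l$. Let $M$ be a random variable that takes the value
\[
\frac1{p_l}\int_{P_{l-1}}^{P_l}e^{2\pi\ii t}\,dt
\]
with probability $p_l$. A \emph{cluster approximation} of $\nu$ is the density $f_\varepsilon$ of an angle generated as follows. With probability $\varepsilon$ it is uniform on $\mathbb T$. Otherwise it equals $Y+\varepsilon^2\xi$, where $\xi$ is uniform on $[-1,1]$ and $Y\sim\nu_\varepsilon$ is independent of $\xi$. Here $\nu_\varepsilon$ has the same atoms as $\nu$ and converges to it as $\varepsilon\to0$.

\begin{lemma}\label{lem:up}
Let $f_1,f_2$ be cluster approximations of $\nu_1,\nu_2$, with associated variables $M_1,M_2$. For every $\cR$ and $\gamma$,
\[
\limsup_{\varepsilon\to0}e(\gamma)\le\E|M_1|^2\,\E|M_2|^2+\Rea\Big(e^{-2\ii\gamma}\,\E M_1^2\;\overline{\E M_2^2}\Big).
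\]
The same holds if $f_2$ is uniform and $M_2:=U_2$.
\end{lemma}

\begin{proof}
Let the label $L_j$ be the atom $Y$ used to generate $\vartheta^{(j)}$, or $*$ if the uniform component was used. If $f_2$ is uniform, put $L_2:=\vartheta^{(2)}$. Let $A$ be the event that neither label is $*$, so that ${\rm P}(A^c)\le2\varepsilon$. Below, $C$ denotes constants that depend only on $\cR$.

Take $Z\in\cV$ with $\|Z\|=1$. It is a trigonometric polynomial of degree at most $C$, and the joint density is at least $(\varepsilon/2\pi)^2$. By the equivalence of norms in finite dimension, $Z$ has Lipschitz constant at most $C/\varepsilon$. Put $Z':=Z(L_1,L_2)$ on $A$ and $Z':=0$ otherwise. Then $|Z-Z'|\le C\varepsilon$ on $A$, so $\|Z'\|\le1+C\varepsilon$. Since $|S_\gamma|\le1$,
\[
\E[S_\gamma Z]\le\E[S_\gamma Z']+C\varepsilon+\sqrt{2\varepsilon}\le(1+C\varepsilon)\big\|1_A\,\E[S_\gamma\mid L_1,L_2]\big\|+C\varepsilon+\sqrt{2\varepsilon}.
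\]
The supremum of the left side over such $Z$ is $\|\Pi S_\gamma\|$.

Given that $L_j$ is the $l$th atom, $F_j(\vartheta^{(j)})=P_{l-1}+p_l(1+\xi)/2+o(1)$ uniformly in $\xi$. So $\E[U_j\mid L_j]$ converges to the corresponding value of $M_j$. By independence, $\limsup e(\gamma)\le2\,\E\{\Rea(e^{-\ii\gamma}M_1\bar M_2)\}^2$ with $M_1$ and $M_2$ independent. Expanding the square gives the claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
Lemma~\ref{lem:low} and \eqref{eq:cor} give $\bar e\ge\psi(R_1)\psi(R_2)$. If $f_2$ is uniform, then $|c_1^{(2)}|=V_2=1$ and $c_{-1}^{(2)}=s_2=0$. The same two results then give $e(\gamma)\ge\psi(R_1)$.

For the reverse inequalities, fix $R\in[0,1)$. Let $\nu$ put mass $p=(1-R)/2$ at $-\pi/2$ and mass $1-p$ at $\pi/2$. For small $\varepsilon$, we can choose the first mass $p_\varepsilon$ of $\nu_\varepsilon$ so that $(1-\varepsilon)\sinc(\varepsilon^2)(1-2p_\varepsilon)=R$. Then $f_\varepsilon\in\mathcal F(R)$. The two values of $M$ are
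\[
e^{\ii\pi p}\,\frac{\sin\pi p}{\pi p}\qquad\text{and}\qquad-e^{\ii\pi p}\,\frac{\sin\pi p}{\pi(1-p)} .
\]
Therefore $\E|M|^2=\sin^2(\pi p)/\{\pi^2p(1-p)\}=\psi(R)$ and $\E M^2=e^{2\pi\ii p}\psi(R)$. Using this construction for both marginals, Lemma~\ref{lem:up} yields
\begin{equation}\label{eq:two}
\limsup_{\varepsilon\to0}e(\gamma)\le2\,\psi(R_1)\psi(R_2)\cos^2(\gamma-\gamma_0),\qquad\gamma_0:=\pi(R_2-R_1)/2 .
\end{equation}
Since $\bar e=\{e(0)+e(\pi/2)\}/2$, this proves (i). Taking $\gamma=\gamma_0+\pi/2$ proves (iii). For (ii), apply Lemma~\ref{lem:up} with $M_2=U_2$, for which $\E|M_2|^2=1$ and $\E M_2^2=0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cos}]
As in Proposition~\ref{prop:are}, $e_c$ is the squared correlation between $S_0$ and $\Rea W$. By \eqref{eq:SW}, $2\,\E[S_0\Rea W]=|c_1|^2+|c_{-1}|^2$. Also $2\|\Rea W\|^2=V_1^2+|s_1|^2$. This gives the formula for $e_c$. Using \eqref{eq:cor} and $|s_1|\le V_1$,
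\[
e_c\ge\frac{\{\frac32g(R)^2\}^2}{2V_1^2}=\frac98\,\psi(R)^2 .
\]
Finally, $e_c\le e(0)$ because $\Rea W\in\cV$. So \eqref{eq:two} with $R_1=R_2$ gives the upper bound.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rev}]
The score of \eqref{eq:cosmodel} at $\kappa=0$ is $\Rea(e^{-\ii\gamma}W)$ plus a sum of functions of one angle each. Such functions are orthogonal to $W$ and to $U_1\bar U_2$. Consider the planes $\cV=\{\Rea(\zeta W):\zeta\in\mathbb C\}$ and $\mathcal U=\{\Rea(\zeta U_1\bar U_2):\zeta\in\mathbb C\}$. By Le Cam's third lemma, $e^*(\gamma)$ is the squared cosine of the angle between $\Rea(e^{-\ii\gamma}W)$ and $\mathcal U$. Likewise, $e(\gamma)$ is the squared cosine of the angle between $S_\gamma$ and $\cV$.

As $\gamma$ varies, these two vectors run through all directions of $\cV$ and of $\mathcal U$, respectively. The extreme values of both $e^*$ and $e$ are thus the squared canonical correlations of the two planes. The infimum now follows from Proposition~\ref{prop:main}(i). For the cosine tests, both efficiencies equal the squared correlation between $S_0$ and $\Rea W$.
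\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:jac}]
We drop the index $j$. Write $2\pi F(x)=x+h(x)+\text{const}$, where $h$ is continuous and periodic with mean zero. The integrals of $e^{\ii(x\pm2\pi F)}\,d(x\pm2\pi F)$ over $\mathbb T$ vanish, so
\begin{equation}\label{eq:h}
|c_1|=\Big|\frac1{2\pi}\int e^{\ii h(x)}dx\Big|,\qquad|c_{-1}|=\Big|\frac1{2\pi}\int e^{2\ii x}e^{\ii h(x)}dx\Big| .
\end{equation}
Put $\Lambda(z):=2\sum_{l\ge m}\overline{\varphi(l)}z^l/l$ on $\mathbb D$. Then $\Ima\Lambda$ is the harmonic extension of $h$, and $1+z\Lambda'(z)=\E[(X+z)/(X-z)]$ has positive real part.

We first check that $w:=1-e^{-m\Lambda/2}$ maps $\mathbb D$ into itself. This is a classical subordination (Suffridge, 1970; Hallenbeck and Ruscheweyh, 1975). We have $w=O(z^m)$, and $w$ omits the value $1$. Suppose that $z_0$ is a point of smallest modulus with $|w(z_0)|=1$. Jack's (1971) lemma states that $z_0w'(z_0)=\tau w(z_0)$ for some real $\tau\ge m$. Then
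\[
\Rea\{z_0\Lambda'(z_0)\}=\frac{2\tau}{m}\Rea\frac{w(z_0)}{1-w(z_0)}=-\frac\tau m\le-1,
\]
a contradiction. Hence $\Ima\Lambda=\eta\circ w$, where $\eta(\zeta):=-(2/m)\arg(1-\zeta)$.

The function $\eta$ is harmonic on $\mathbb D$ with $|\eta|<\pi/m$, and its boundary values are uniformly distributed on $(-\pi/m,\pi/m)$. Let $Q$ be the Poisson integral of the boundary values of $e^{\ii\eta}$, and put $N:=e^{\ii\eta}-Q$. Then $Q(0)=a:=\sinc(\pi/m)$.

If $|\beta|\le\pi/2-\pi/m$, then $|\eta-\beta|<\pi/2$, so $\cos(\eta-\beta)$ is bounded and superharmonic. It therefore dominates the Poisson integral of its boundary values, that is, $\Rea(e^{-\ii\beta}N)\ge0$. Thus $N$ takes values in the sector $|\arg N|\le\pi/m\le\pi/3$, and
\[
|N|\le2\Rea N .
\]

On a circle $|z|=\varrho<1$, write $e^{\ii\Ima\Lambda}=Q\circ w+N\circ w$. The harmonic function $Q\circ w$ equals $a+O(|z|^m)$. Its mean on the circle is therefore $a$, and its Fourier coefficients of orders $\pm2$ vanish. It follows that the mean of $\cos\Ima\Lambda$ is $a$ plus the mean of $\Rea N\circ w$. The Fourier coefficients of orders $\pm2$ of $e^{\ii\Ima\Lambda}$ are bounded by the mean of $|N\circ w|$. Letting $\varrho\uparrow1$ and using \eqref{eq:h}, we get
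\[
\delta:=\frac1{2\pi}\int\cos h\,dx-a\in[0,1-a],\qquad|c_1|\ge a+\delta,\qquad|c_{-1}|\le2\delta .
\]
Since $a\ge\sinc(\pi/3)>3/5$, we have $2a-3\delta\ge5a-3>0$. Hence
\[
J\ge(a+\delta)^2-4\delta^2=a^2+\delta(2a-3\delta)\ge a^2 .
\]

For sharpness, let $\nu_\varepsilon=\nu$ be uniform on the vertices of a regular $m$-gon. Its cluster approximations are $m$-fold symmetric, so they satisfy the moment conditions. They have $|c_1|\to a$ and $c_{-1}\to0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:phase}]
(i) By Lemma~\ref{lem:low}, $e(\gamma)\ge J_1J_2/2$. It suffices to bound $J$ away from zero when the first two moments are prescribed. If this fails, Helly's theorem gives a monotone lift $\omega$ with $J=0$ for which $X=e^{\ii\omega(t)}$, with $t$ uniform, has the prescribed moments. These are the moments of a density, so the covariance matrix of the planar vector $X$ is nonsingular.

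Put $U=e^{\ii t}$ and take three independent copies of $(X,U)$. Let $T_X$ and $T_U$ be twice the signed areas of the two resulting triangles. The Cauchy--Binet formula gives
\[
\E[T_XT_U]=6\det{\rm Cov}(X,U)=\tfrac32J,\qquad\E T_X^2=6\det{\rm Cov}(X,X)>0 .
\]
(Douady and Earle, 1986, use a related identity to prove that $J>0$ for homeomorphisms.) Monotonicity implies $T_XT_U\ge0$, and $T_U\ne0$ almost surely. So $J=0$ forces $T_X=0$ almost surely, a contradiction.

(ii) Here $V_j=1$ and $s_j=0$. The lower bound follows from Lemma~\ref{lem:low} and Proposition~\ref{prop:jac}. For the regular $m$-gon, $M$ is uniform on the vertices of a centred regular $m$-gon of radius $\sinc(\pi/m)$. Thus $\E|M|^2=\sinc^2(\pi/m)$, and $\E M^2=0$ because $m\ge3$. Lemma~\ref{lem:up} gives the matching upper bound.
\end{proof}

\section*{References}
\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
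\item Bo\v zin, V. and Melentijevi\'c, P. (2026). Reverse Heinz type inequality, Mather beta function and coefficient estimates. arXiv:2609.07864.
\item Chen, H. (2013). The Schwarz--Pick lemma and Julia lemma for real planar harmonic mappings. \emph{Sci. China Math.} 56, 2327--2334.
\item Chen, X. and Fang, A. (2010). A Schwarz--Pick inequality for harmonic quasiconformal mappings and its applications. \emph{J. Math. Anal. Appl.} 369, 22--28.
\item Cupari\'c, M., Ebner, B. and Milo\v sevi\'c, B. (2024). A new flexible class of kernel-based tests of independence. arXiv:2401.11540.
\item Deb, N., Bhattacharya, B. B. and Sen, B. (2021). Pitman efficiency lower bounds for multivariate distribution-free tests based on optimal transport. arXiv:2104.01986.
\item Douady, A. and Earle, C. J. (1986). Conformally natural extension of homeomorphisms of the circle. \emph{Acta Math.} 157, 23--48.
\item Duren, P. (2004). \emph{Harmonic Mappings in the Plane}. Cambridge University Press.
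\item Fern\'andez-Dur\'an, J. J. and Gregorio-Dom\'inguez, M. M. (2023). Test of bivariate independence based on angular probability integral transform with emphasis on circular-circular and circular-linear data. arXiv:2301.02991.
\item Garc\'ia-Portugu\'es, E., Lafaye de Micheaux, P., Meintanis, S. G. and Verdebout, T. (2021). Nonparametric tests of independence for circular data based on trigonometric moments. arXiv:2104.14620.
\item Hall, R. R. (1982/83). On an inequality of E. Heinz. \emph{J. Analyse Math.} 42, 185--198.
\item Hallenbeck, D. J. and Ruscheweyh, S. (1975). Subordination by convex functions. \emph{Proc. Amer. Math. Soc.} 52, 191--195.
\item Hallin, M. and Paindaveine, D. (2008). Chernoff--Savage and Hodges--Lehmann results for Wilks' test of multivariate independence. arXiv:0805.2305.
\item Heinz, E. (1952). \"Uber die L\"osungen der Minimalfl\"achengleichung. \emph{Nachr. Akad. Wiss. G\"ottingen}, 51--56.
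\item Hodges, J. L. and Lehmann, E. L. (1956). The efficiency of some nonparametric competitors of the $t$-test. \emph{Ann. Math. Statist.} 27, 324--335.
\item Jack, I. S. (1971). Functions starlike and convex of order $\alpha$. \emph{J. London Math. Soc.} 3, 469--474.
\item Kato, S. and Pewsey, A. (2015). A M\"obius transformation-induced distribution on the torus. \emph{Biometrika} 102, 359--370.
\item Kne\v zevi\'c, M. and Mateljevi\'c, M. (2007). On the quasi-isometries of harmonic quasiconformal mappings. \emph{J. Math. Anal. Appl.} 334, 404--413.
\item Kovalev, L. V. and Yang, X. (2018). Fourier series of circle embeddings. arXiv:1808.04817.
\item Mardia, K. V. (1975). Statistics of directional data. \emph{J. R. Stat. Soc. B} 37, 349--393.
\item Shi, H., Drton, M., Hallin, M. and Han, F. (2021). Distribution-free tests of multivariate independence based on center-outward quadrant, Spearman, Kendall, and van der Waerden statistics. arXiv:2111.15567.
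\item Shieh, G. S. and Johnson, R. A. (2005). Inferences based on a bivariate distribution with von Mises marginals. \emph{Ann. Inst. Statist. Math.} 57, 789--802.
\item Suffridge, T. J. (1970). Some remarks on convex maps of the unit disk. \emph{Duke Math. J.} 37, 775--777.
\item van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.
\item Wan, T. Y. H. (1992). Constant mean curvature surface, harmonic maps, and universal Teichm\"uller space. \emph{J. Differential Geom.} 35, 643--657.
\item Wehrly, T. E. and Johnson, R. A. (1980). Bivariate models for dependence of angular observations and a related Markov process. \emph{Biometrika} 67, 255--256.
\item Weitsman, A. (1998). On the Fourier coefficients of homeomorphisms of the circle. \emph{Math. Res. Lett.} 5, 383--390.
\item Yau, S.-T. (1978). A general Schwarz lemma for K\"ahler manifolds. \emph{Amer. J. Math.} 100, 197--203.
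\end{list}

\end{document}
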